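\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb,mathtools,cite}
\usepackage{algorithm}
\usepackage{algpseudocode}

\DeclareMathOperator{\atanh}{atanh}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\KL}{\mathrm{KL}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf
The Sample Complexity of Input-Constrained Funnel Control\\ from State-Only Demonstrations of Linearly Parameterized Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
State trajectories of an expert show that a performance funnel can be met under the expert's actuator limits, but they reveal neither the inputs nor the plant. We determine how many such trajectories are needed to meet the funnel from a new initial state. We consider nonlinear control-affine plants whose inverse dynamics are affine in $p$ unknown parameters, with a known regressor and known Lipschitz and gain bounds. States are observed exactly in continuous time, the demonstrations are i.i.d., and the new initial state is distributed like theirs. Let the learner's actuator limits be $1+\eta$ times the expert's. For any expert that stays in the funnel, we give a planner and a closed-form bounded feedback that meet the funnel, up to a prescribed tolerance, with probability $1-\epsilon$ after $O(p\log(2+1/\eta)/\epsilon)$ demonstrations. No excitation, coverage, or parameter bound is required. Under equal limits, a number linear in the horizon $T$ suffices. For fixed regularity constants and tolerance, $p\ge2$, $T\ge6$, and $\eta\le1/2$, the worst-case sample complexity is $\Theta(p\Lambda/\epsilon)$ with $\Lambda=\min\{T,\log(1/\eta)\}$, even if the controller may adapt online. Certifying the run for every plant consistent with the data takes $e^{\Theta(p\Lambda)}/\epsilon$ demonstrations. These results concern the amount of data, and we do not claim that the planner is computationally efficient.
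\end{abstract}

\section{Introduction}
Prescribed performance control~\cite{ppc} and funnel control~\cite{irs} keep the state of an uncertain plant between time-varying boundaries. Once the actuators saturate, some funnels cannot be enforced at all, and which ones depends on the unknown plant. Existing designs therefore relax the funnel online or assume a feasibility inequality built from bounds on the dynamics~\cite{berger,mishra,dong}.

Trakas, Mirzaeedodangeh, and Lindemann~\cite{source} proposed to take the evidence of feasibility from state trajectories of an expert whose inputs are not recorded; see also~\cite{das}. They learn a funnel and a controller and give two certificates. The first requires enough authority that saturation never occurs. The second requires samples near every point of a boundary layer of the funnel, and such a cover generally grows exponentially with the state dimension. This leaves open whether a moderate number of state records can suffice when the learner has little or no more authority than the expert. The difficulty is that a state record only says that the plant \emph{can} follow one path. Many plants remain consistent with any amount of such data, and a motion designed for one of them may be infeasible for the true one.

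Available sample bounds for imitation use other information. Behavior cloning needs recorded inputs and a class containing the expert's policy~\cite{foster}, and in continuous control its errors can grow exponentially with the horizon~\cite{simchowitz}. The sharp rates of~\cite{makin} need recorded inputs, a known input map, and a supplied coverage coefficient. The observation-only methods of~\cite{torabi,sun} need training episodes on the plant. Closest to our analysis is the work of Joshi \emph{et al.}~\cite{joshi}, who learn to give correct answers from correct examples when the notion of correctness lies in a finite class; see~\cite{syed} for a precursor and~\cite{multiscale} for continuous reward classes. We borrow their reweighting rule. Here, an answer is a path, and it is correct if the unknown plant can follow it. Correctness is then a discontinuous function of an unbounded parameter, and a correct path must still be executed without knowing its input.

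In this work, we settle the sample complexity for plants whose inverse dynamics are affine in $p$ unknown parameters. We assume a known regressor, known Lipschitz and gain bounds, and exact i.i.d.\ state records. The funnel is to be met up to a prescribed tolerance, from an initial state distributed like those of the demonstrations. The decisive quantity is the \emph{reserve} $\eta$, the fraction by which the learner's actuator limits exceed the expert's.

Under these assumptions, we obtain the following results.
\begin{itemize}
\item From $N$ demonstrations of an arbitrary expert, we construct a controller whose failure probability exceeds the expert's by $O(p\log(2+1/\eta)/N)$. The constant is absolute, and the plant may be unstable and underactuated. For $\eta=0$, the logarithm is replaced by a term linear in the horizon (Theorem~\ref{thm:upper}). The funnel can be learned as well. Under norm and variation bounds, $p$ can be removed at the price of a factor $\eta^{-2}$ (Theorem~\ref{thm:norm}).
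\item The dependence on $p$, the reserve, and the horizon is optimal in the worst case. This holds for four-state plants with a known input matrix, against all causal controllers (Theorem~\ref{thm:lower}).
\item In the worst case, a certificate valid for all plants consistent with the state data needs exponentially more demonstrations than success does. The gap disappears when inputs are recorded (Theorem~\ref{thm:cert}).
\end{itemize}
Table~\ref{tab} gives the resulting rates and their range of validity.

\begin{table}[t]
\caption{Worst-case number of demonstrations for a small failure or abstention probability $\epsilon$. Here $\Lambda=\min\{T,\ln(1/\eta)\}$, $p\ge2$, $T\ge6$, $0\le\eta\le1/2$, the expert stays in the funnel, and $L,\bar g,\gamma$ are fixed as in Theorem~\ref{thm:lower}.}
\label{tab}
\centering
\begin{tabular}{@{}lcc@{}}
\hline
Data & Successful run & Certified run\\
\hline
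States only & $\Theta(p\Lambda/\epsilon)$ & $e^{\Theta(p\Lambda)}/\epsilon$\\
States and inputs & $O(p/\epsilon)$ & $O(p/\epsilon)$\\
\hline
\end{tabular}
\end{table}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $S^c$ for the complement of a set $S$, $\mathbf 1_S$ for its indicator, and $\KL$ for relative entropy. A set is symmetric if $S=-S$. A \emph{path} is an absolutely continuous map $y:[0,T]\to\R^n$. We use $\ln(1/0)=\infty$.

\section{Problem Formulation and Preliminaries}
This section specifies the plant, the data, the prior knowledge, and the criterion by which a learner is judged.

\subsection{System model and demonstration data}
The plant is
\begin{equation}
\dot x=f(x)+G(x)u,\qquad x,u\in\R^n,
\label{eq:plant}
\end{equation}
where $f$ and $G$ are unknown and locally Lipschitz, and $G(x)$ is invertible. The expert's inputs lie in the known box
\[
\U:=\{u:\ |u_i|\le\bar u_i,\ i=1,\dots,n\},\qquad \bar u_i\ge0 .
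\]
A zero limit marks a missing actuator, so underactuated plants are included. The learner may use inputs in $(1+\eta)\U$, where $\eta\ge0$.

The data are i.i.d.\ paths $x^{(1)},\dots,x^{(N)}$. Each solves \eqref{eq:plant} for some unrecorded measurable input with values in $\U$. Their law is otherwise arbitrary. In particular, the expert may be discontinuous, randomized, or history dependent.

\subsection{Performance funnel}
Fix continuous functions $\rho_i:[0,T]\to[0,\infty)$ and a tolerance $\gamma>0$. A path $y$ is \emph{admissible} if $|y_i(t)|\le\rho_i(t)$ for all $i$ and $t$. The expert may leave the funnel, and we set
\[
\alpha:=\Pr\bigl(x^{(1)}\text{ is not admissible}\bigr).
\]
The funnel is given until Section~\ref{sec:funnel}, where it is learned.

\subsection{Working assumption}
\begin{assumption}
\label{ass}
There are known continuous maps $\phi:\R^{2n}\to\R^n$ and $\Phi:\R^{2n}\to\R^{n\times p}$, with $p\ge1$, and an unknown $\theta^\star\in\R^p$ such that, for all $x,v\in\R^n$,
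\begin{equation}
G(x)^{-1}\bigl(v-f(x)\bigr)=\phi(x,v)+\Phi(x,v)\theta^\star .
\label{eq:reg}
\end{equation}
Let $\mathcal X_c$ be a compact set containing $\{x:|x_i|\le\rho_i(t)+\gamma\ \forall i\}$ for all $t$. There are known $L\ge0$ and $\bar g>0$ such that, on $\mathcal X_c$, the map $x\mapsto f(x)+G(x)u$ is $L$-Lipschitz for each $u\in(1+\eta)\U$, and $\|G(x)u\|\le\bar g$ for each $u\in\U$.
\end{assumption}

\begin{rem}
Identity \eqref{eq:reg} is the regressor form of adaptive control. It covers a nominal model whose drift error is a combination of known basis functions. It also covers rigid robots with unknown inertial parameters~\cite{slotine}, with zero limits on the kinematic equations and on passive joints. We assume no bound on $\theta^\star$ and no knowledge of the control directions.
\end{rem}

\subsection{Control objective}
A \emph{learner} receives the data and an independent initial state $x(0)$ distributed like $x^{(1)}(0)$. It then runs a controller on the plant once. The controller may be any causal state feedback, possibly dynamic or randomized, that takes values in $(1+\eta)\U$ and defines a unique closed-loop solution. The run \emph{succeeds} if
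\begin{equation}
|x_i(t)|<\rho_i(t)+\gamma,\qquad t\in[0,T],\ i=1,\dots,n .
\label{eq:goal}
\end{equation}
We write $P_{\rm fail}$ for the probability that it does not, taken over the data, $x(0)$, and the learner's randomness. The objective is to make $P_{\rm fail}-\alpha$ small with few demonstrations.

\begin{rem}
The certificates in~\cite{source} aim at invariance from initial states throughout the funnel. Our guarantee concerns initial states like the expert's. It does not require the funnel to be controlled invariant.
\end{rem}

\section{Feasibility Sets and Tracking Controller}
We reduce the control problem to the choice of a path. Define the tracking radius and the \emph{effective reserve} by
\begin{equation}
r(t):=\gamma e^{(L+2)(t-T)},\qquad \bar\eta:=\eta+r(0)/\bar g>0 .
\label{eq:eff}
\end{equation}

\subsection{Feasibility Sets}
Under a parameter $\theta$, following a path $y$ requires the input $u_\theta[y]:=\phi(y,\dot y)+\Phi(y,\dot y)\theta$. For $\kappa\ge1$, let
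\begin{align*}
A_\kappa(y)&:=\{\theta:\ u_\theta[y](t)\in\kappa\,\U\ \text{for a.e. }t\},\\
D(y)&:=\{\vartheta:\ \Phi(y(t),\dot y(t))\vartheta\in\U\ \text{for a.e. }t\},
\end{align*}
and abbreviate $A(y):=A_{1+\bar\eta}(y)$. These sets are closed, convex, and known to the learner, and $D(y)$ is symmetric. Every demonstration satisfies $\theta^\star\in A_1(x^{(j)})$. Since $\U$ is convex and symmetric,
\begin{equation}
\begin{aligned}
A_1(y)-A_1(y)&\subseteq2D(y),\\
A_1(y)+\bar\eta D(y)&\subseteq A(y).
\end{aligned}
\label{eq:incl}
\end{equation}
Since $\U$ is bounded, a linear subspace $E$ lies in $D(y)$ exactly when $\Phi(y,\dot y)\vartheta=0$ a.e.\ for every $\vartheta\in E$. Thus
\begin{equation}
E\subseteq D(y)\ \Longrightarrow\ A_\kappa(y)+E=A_\kappa(y).
\label{eq:lin}
\end{equation}

\subsection{Tracking Controller}
Choose $\omega_1,\dots,\omega_n$ linearly independent over $\mathbb Q$, for instance square roots of distinct primes. Given a path $y$, apply
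\begin{equation}
u_i=(1+\eta)\bar u_i\sin(\omega_i\atanh\xi),\quad
\xi:=\frac{\|x-y(t)\|^2}{r(t)^2}.
\label{eq:ctrl}
\end{equation}
This law contains no parameter estimate and always respects the input limits. If $\xi$ ever reaches $1$, we set $u=0$ from then on.

\begin{theorem}
\label{thm:track}
Let Assumption~\ref{ass} hold. Let $y$ be admissible, with $y(0)=x(0)$ and $\theta^\star\in A(y)$. Then the solution of \eqref{eq:plant}, \eqref{eq:ctrl} satisfies $\|x(t)-y(t)\|<r(t)$ on $[0,T]$, and hence \eqref{eq:goal}.
\end{theorem}

\begin{proof}
On $\{\xi<1\}$, the closed-loop vector field is bounded, continuous in $t$, and locally Lipschitz in $x$. If the claim fails, the solution therefore extends continuously to a first time $t^\ast\le T$ with $\xi(t^\ast)=1$. Up to that time, $x(t)\in\mathcal X_c$.

Put $z:=x-y$ and $v:=u_{\theta^\star}[y]$. Then $\dot y=f(y)+G(y)v$ and $v\in(1+\bar\eta)\U$ a.e. The input $v':=\frac{1+\eta}{1+\bar\eta}v$ lies in $(1+\eta)\U$. Moreover, $v-v'\in(\bar\eta-\eta)\U$, so $\|G(y)(v-v')\|\le r(0)$. Write
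\begin{align*}
\dot z={}&G(x)(u-v')+G(y)(v'-v)\\
&+\bigl[f(x)+G(x)v'-f(y)-G(y)v'\bigr].
\end{align*}
The bracket has norm at most $L\|z\|$. Since $\frac12r^2\dot\xi=z^\top\dot z-(L+2)\|z\|^2$, we get $\frac12r^2\dot\xi\le H(t,u(t))$ a.e., where
\[
H(t,u):=\max_{w\in(1+\eta)\U}z^\top G(x)(u-w)-2\|z\|^2+r(0)\|z\| .
\]
This function is continuous on $[0,t^\ast]\times(1+\eta)\U$. Let $u^\circ$ minimize $z(t^\ast)^\top G(x(t^\ast))u$ over $(1+\eta)\U$. Because $\|z(t^\ast)\|=r(t^\ast)\ge r(0)$, we have $H(t^\ast,u^\circ)\le-r(t^\ast)^2<0$. Hence $H<0$ on $[t_0,t^\ast]\times O$ for some $t_0<t^\ast$ and some neighborhood $O$ of $u^\circ$ in $(1+\eta)\U$.

By Kronecker's theorem, every forward orbit of $s\mapsto(\omega_1s,\dots,\omega_ns)$ is dense modulo $2\pi$. So there are levels $\atanh\xi(t_0)<a<b$ such that \eqref{eq:ctrl} gives $u\in O$ whenever $\atanh\xi\in[a,b]$. As $\atanh\xi(t)\to\infty$ for $t\uparrow t^\ast$, there is a subinterval of $[t_0,t^\ast)$ on which it goes from $a$ to $b$ while staying in $[a,b]$. On this subinterval $\dot\xi<0$ a.e., a contradiction.
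\end{proof}

\begin{rem}
The estimate on $z$ is the extremal aiming argument of~\cite{ks}. Searching for the control direction through an oscillating function of the error goes back to~\cite{nussbaum,drakunov}, and appears in funnel control in~\cite{bir}. Explicit probing is used instead in~\cite{ornik}. The law \eqref{eq:ctrl} may oscillate rapidly and relies on exact measurements. If $G$ is known, one may instead saturate $-kG(x)^\top z$ componentwise at the learner's limits. The first term of $H$ is then at most $(1+\eta)^2\|\bar u\|^2/(4k)$, so $H<0$ at $\xi=1$ for large $k$.
\end{rem}

\section{Data-Driven Funnel and Controller Synthesis}
By Theorem~\ref{thm:track}, it remains to find an admissible path from $x(0)$ with $\theta^\star\in A(y)$. Let $M:=\lfloor N/2\rfloor$. The first $M$ demonstrations define a measure on the parameters, and the next $M$ reweight it.

\subsection{Data-Driven Prior}
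For a nonempty closed convex symmetric set $D\subseteq\R^p$, let $E(D)$ be the largest linear subspace contained in $D$. Then $C(D):=D\cap E(D)^\perp$ is compact and $D=C(D)+E(D)$. Let $\mu_D$ be the uniform probability measure on $C(D)$ within its linear span. It is a point mass if $C(D)=\{0\}$.

Let $\hat\theta$ be the point of least norm in $\bigcap_{j\le M}A_1(x^{(j)})$, and set
\begin{equation}
\hat D:=\bigcap_{j\le M}D(x^{(j)}),\qquad \hat E:=E(\hat D).
\label{eq:D}
\end{equation}
The prior $\pi$ is the law of $\hat\theta+(2+\bar\eta)\vartheta$ with $\vartheta\sim\mu_{\hat D}$. These demonstrations say nothing about the directions in $\hat E$, so we plan only over paths whose input does not depend on them:
\[
\mathcal P(x_0):=\{y\text{ admissible}:\ y(0)=x_0,\ \hat E\subseteq D(y)\}.
\]

\subsection{Reweighted Planning}
For a finite measure $w$ on $\R^p$, let $\mathrm{Plan}(w,x_0)$ be a path $y\in\mathcal P(x_0)$ with
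\begin{equation}
w(A(y))\ge\sup_{y'\in\mathcal P(x_0)}w(A(y'))-w(\R^p)/M .
\label{eq:plan}
\end{equation}
The relation $\theta\in A(y)$ is closed in $\R^p\times W^{1,1}$, and we fix a universally measurable choice of these near-maximizers~\cite[Prop.~7.50]{bs}.

Algorithm~\ref{alg} compares the planned path with the expert's path from the same initial state. As in~\cite{joshi}, a parameter gains weight if it makes the expert's path feasible and the planned path infeasible. No step before the last one uses the plant.

\begin{algorithm}[t]
\caption{Reweighted planning from state records}
\label{alg}
\begin{algorithmic}[1]
\State Compute $\hat E$ and $\pi$. Set $Y_k\gets x^{(M+k)}$, $k=1,\dots,M$.
\State $w_1\gets\pi$
\For{$k=1,\dots,M$}
\If{$Y_k\in\mathcal P(Y_k(0))$ (a \emph{regular} round)}
\State $y_k\gets\mathrm{Plan}(w_k,Y_k(0))$
\State $dw_{k+1}\gets\bigl(1+\frac12\mathbf 1_{A(Y_k)}-\frac12\mathbf 1_{A(y_k)}\bigr)dw_k$
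\Else
\State $w_{k+1}\gets w_k$
\EndIf
\EndFor
\State Draw $k$ uniformly from $\{1,\dots,M\}$.
\State Track $\mathrm{Plan}(w_k,x(0))$ with \eqref{eq:ctrl}. If $\mathcal P(x(0))$ is empty, apply $u=0$.
\end{algorithmic}
\end{algorithm}

\begin{rem}
Problem \eqref{eq:plan} is a nonconvex trajectory optimization whose objective is a $p$-dimensional integral. We do not bound the cost of solving it.
\end{rem}

\subsection{Funnel Synthesis}
\label{sec:funnel}
If no funnel is given, we use the spline family of~\cite{source}. Let $\rho_i(t;c)=c_i^\top\Psi(t)$, where $\Psi$ is a vector of B-splines and the stacked coefficients $c$ range over a box $[0,\bar c]^q$. Given $N_0$ further demonstrations, let $\hat c$ minimize the area $\sum_i\int_0^T\rho_i(t;c)\,dt$ subject to all of them being admissible. Ties are broken lexicographically. Algorithm~\ref{alg} is then run with the funnel $\rho(\cdot;\hat c)$.

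\section{Theoretical Guarantees}
We first bound the failure probability of Algorithm~\ref{alg}. We then show that the bound is optimal, and finally compare success with certification.

\subsection{Upper Bounds}
\begin{theorem}
\label{thm:upper}
Under Assumption~\ref{ass}, for every expert, every $\eta\ge0$, and every $N\ge2$, Algorithm~\ref{alg} uses inputs in $(1+\eta)\U$ and satisfies
\begin{equation}
P_{\rm fail}\le\alpha+\frac{p\,\bigl(13+5\ln(1+2/\bar\eta)\bigr)}{\lfloor N/2\rfloor}.
\label{eq:main}
\end{equation}
The logarithm in \eqref{eq:main} is at most
\[
\min\bigl\{\ln(1+2/\eta),\ (L+2)T+\ln(1+2\bar g/\gamma)\bigr\}.
\]
\end{theorem}

Thus, for $\eta>0$, the excess failure probability has a bound that depends only on $p$, $\eta$, and $N$. The proof uses two lemmas. The first combines the potential argument of~\cite{joshi} with a symmetry argument familiar from PAC-Bayes margin bounds~\cite{langford}. Call a regular round a \emph{mistake} if $\theta^\star\notin A(y_k)$.

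\begin{lemma}
\label{lem:weights}
Run lines 2--10 of Algorithm~\ref{alg} with any probability measure $\pi$ and any subspace $\hat E$. Let $\nu$ be a probability measure that is symmetric about a point $\theta^\circ\in\theta^\star+\hat E$. Then the number $m$ of mistakes satisfies
\[
m\le\tfrac52+5\,\KL(\nu\|\pi)+\tfrac72\sum_{k\ \mathrm{regular}}\nu\bigl(A(Y_k)^c\bigr).
\]
\end{lemma}

\begin{proof}
In a regular round, $Y_k$ is a competitor in \eqref{eq:plan}, so $w_{k+1}(\R^p)\le(1+\frac1{2M})w_k(\R^p)$. Let $F$ be the product of the factors applied in line 6. Then $\int F\,d\pi\le e^{1/2}$, and Jensen's inequality gives
\begin{equation}
\int\ln F\,d\nu\le\KL(\nu\|\pi)+\tfrac12 .
\label{eq:dv}
\end{equation}
Checking the four cases shows that the logarithm of the factor in round $k$ is at least
\[
\ln(3/2)\,\mathbf 1_{A(y_k)^c}-(\ln2)\,\mathbf 1_{A(Y_k)^c}.
\]
If round $k$ is a mistake, then $\theta^\circ\notin A(y_k)$ by \eqref{eq:lin}. By convexity, $A(y_k)$ contains at most one point of each pair $\theta^\circ\pm\vartheta$, so $\nu(A(y_k)^c)\ge\frac12$. Therefore
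\[
\int\ln F\,d\nu\ge\tfrac m2\ln(3/2)-\ln2\sum_{k\ \mathrm{regular}}\nu\bigl(A(Y_k)^c\bigr).
\]
Combine this with \eqref{eq:dv}, using $\frac12\ln(3/2)>\frac15$ and $5\ln2<\frac72$.
\end{proof}

The second lemma controls the last sum. For nonempty closed convex symmetric sets $D,D'$, let
\[
a(D,D'):=\begin{cases}\mu_D(\R^p\setminus D'),&\text{if }E(D)\subseteq D',\\ 1,&\text{otherwise.}\end{cases}
\]
We use the inequality of Lov\'asz and Simonovits~\cite{ls}, in the form stated in~\cite[Eq.~(2)]{fradelizi}. For a log-concave probability measure $\mu$, a symmetric convex set $K$, and $s>1$,
\begin{equation}
\mu\bigl((sK)^c\bigr)\le\mu(K^c)^{(s+1)/2}.
\label{eq:ls}
\end{equation}

\begin{lemma}
\label{lem:loo}
Let $D_1,\dots,D_{M+1}\subseteq\R^p$ be nonempty, closed, convex, and symmetric, and put $D_{-j}:=\bigcap_{l\ne j}D_l$. Then $\sum_ja(D_{-j},D_j)\le3p$.
\end{lemma}

\begin{proof}
Write $a_j:=a(D_{-j},D_j)$, $D:=\bigcap_jD_j$, $E:=E(D)$, and $S:=\spn D$. Clearly $E=\bigcap_jE(D_j)$. Also $S=\bigcap_j\spn D_j$, because $0$ is in the relative interior of each $D_j$.

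If finitely many subspaces intersect in $W$, at most $p-\dim W$ of them have the property that deleting it enlarges the intersection. Indeed, each such subspace lowers the dimension when they are intersected one at a time. So for all but $(p-\dim E)+(p-\dim S)$ indices $j$, we have $E(D_{-j})=E$ and $\spn D_{-j}=S$. Call these indices ordinary.

Let $d:=\dim S-\dim E$. If $d=0$, then $a_j=0$ for ordinary $j$. Otherwise, for ordinary $j$, the sets $C:=C(D)$ and $C_j:=C(D_{-j})$ are convex bodies in the $d$-dimensional space $S\cap E^\perp$. With $|\cdot|$ denoting volume there, $a_j=1-|C|/|C_j|<1$.

For $s>1$, the sets $R_j:=(C_j\cap sD_j)\setminus C$ lie in $sC\setminus C$. They are disjoint, since a point of $R_j$ lies in every $D_l$ except $D_j$. Applying \eqref{eq:ls} to the uniform measure on $C_j$ gives $|R_j|\ge(a_j-a_j^{(s+1)/2})|C_j|$. Hence
\[
\sum_{j\ \mathrm{ordinary}}\frac{a_j-a_j^{(s+1)/2}}{1-a_j}\le s^d-1 .
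\]
Divide by $s-1$, let $s\downarrow1$, and use $\ln(1/a_j)\ge1-a_j$. This shows that the ordinary $a_j$ sum to at most $2d$. Every other term is at most $1$, so the total is at most $2p+\dim S-3\dim E\le3p$.
\end{proof}

\emph{Proof of Theorem~\ref{thm:upper}:}
The planner of round $k$ depends only on earlier demonstrations, so $Y_k(0)$ is a fresh initial state for it. By Theorem~\ref{thm:track}, it succeeds from $Y_k(0)$ if the round is regular and not a mistake. Averaging over $k$ gives
\begin{equation}
M\,P_{\rm fail}\le\mathbb E\bigl[m+\#\{\text{irregular rounds}\}\bigr].
\label{eq:o2b}
\end{equation}

Let $\hat C:=C(\hat D)$. By \eqref{eq:incl}, $\theta^\star-\hat\theta\in2\hat D=2\hat C+\hat E$. So there is $\theta^\circ\in\theta^\star+\hat E$ with $\theta^\circ\in\hat\theta+2\hat C$. Let $\nu$ be uniform on $\theta^\circ+\bar\eta\hat C$. This set lies in $\hat\theta+(2+\bar\eta)\hat C$ and has the same affine hull. Comparing volumes,
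\[
\KL(\nu\|\pi)\le p\ln(1+2/\bar\eta).
\]

Put $a_k:=a(\hat D,D(Y_k))$. In a regular round, $\theta^\circ\in A_1(Y_k)$ by \eqref{eq:lin}, so \eqref{eq:incl} gives $\nu(A(Y_k)^c)\le a_k$. In an irregular round, either $Y_k$ is not admissible or $a_k=1$. Lemma~\ref{lem:weights} and \eqref{eq:o2b} now yield
\[
M\,P_{\rm fail}\le M\alpha+\tfrac52+5p\ln(1+2/\bar\eta)+\tfrac72\sum_{k=1}^M\mathbb Ea_k .
\]
The paths $x^{(1)},\dots,x^{(M)},Y_k$ are exchangeable, so Lemma~\ref{lem:loo} gives $\mathbb Ea_k\le3p/(M+1)$. Since $\frac52+\frac{21}2p\le13p$, we obtain \eqref{eq:main}. The last assertion follows from \eqref{eq:eff}. \hfill$\blacksquare$

\begin{corollary}
\label{cor}
Suppose that some unknown funnel in the family of Section~\ref{sec:funnel} contains the expert's path almost surely, and that Assumption~\ref{ass} holds for every funnel in the family. Then the learned funnel has no larger area than the unknown one. The probability of violating \eqref{eq:goal} for the learned funnel satisfies \eqref{eq:main} with $\alpha$ replaced by $q/(N_0+1)$.
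\end{corollary}

\begin{proof}
The first claim holds by minimality. The second uses the scenario argument of~\cite{cc}. Solve the funnel problem for $N_0+1$ demonstrations. The coefficients that are strictly preferred to the solution form a convex set, which misses the intersection of the $N_0+1$ convex constraints. By Helly's theorem, it misses the intersection of at most $q$ of them. Deleting any other demonstration leaves the solution unchanged. By exchangeability, $\mathbb E\alpha\le q/(N_0+1)$. Now apply Theorem~\ref{thm:upper} conditionally on $\hat c$.
\end{proof}

\begin{rem}
Suppose that \eqref{eq:reg} holds only up to an additive error in $\delta\,\U$, with $2\delta<\bar\eta$. In the planner, replace $\U$ by $(1+\delta)\U$ and $\bar\eta$ by $\eta':=(\bar\eta-2\delta)/(1+\delta)$. The demonstrations are again feasible for $\theta^\star$. A plan that is feasible for $\theta^\star$ needs a true input in $[(1+\eta')(1+\delta)+\delta]\U=(1+\bar\eta)\U$. So \eqref{eq:main} holds with $\eta'$ in place of $\bar\eta$.
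\end{rem}

When a model error is expanded in localized basis functions or kernel features, $p$ can be very large. A norm bound can then take its place.

\begin{theorem}
\label{thm:norm}
Let Assumption~\ref{ass} hold with $\|\theta^\star\|\le B$ and all $\bar u_i>0$. Suppose that, along almost every demonstration, each normalized row $t\mapsto\Phi_i(x,\dot x)/\bar u_i$ agrees a.e.\ with a function of norm at most $1$ and total variation at most a known $V$. Put $J:=\ln(nN(1+V))$ and $\sigma:=\bar\eta/(2+\sqrt{2J})$. Run Algorithm~\ref{alg} with $M=N$, $Y_k=x^{(k)}$, $\hat E=\{0\}$, and $\pi=\mathcal N(0,\sigma^2I)$. Then, for every $p$,
\[
P_{\rm fail}\le\alpha+\frac{6+10B^2(2+J)/\bar\eta^2}{N}.
\]
\end{theorem}

\begin{proof}
Take $\nu=\mathcal N(\theta^\star,\sigma^2I)$, so that $\KL(\nu\|\pi)\le B^2/(2\sigma^2)\le2B^2(2+J)/\bar\eta^2$. Fix a demonstration $Y_k$ and a normalized row $b(t)$. Split $[0,T]$ into at most $1+V$ intervals, on each of which $b$ has variation at most $1$.

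Let $g$ be a standard Gaussian vector. On one such interval, $\sup_t|b(t)g|$ is a $1$-Lipschitz function of $g$. Its mean is at most $2$, because a maximum over finitely many times is bounded by the first absolute value plus the sum of the absolute increments. By Gaussian concentration, it exceeds $2+\sqrt{2J}$ with probability at most $e^{-J}$. A union bound and \eqref{eq:incl} give $\nu(A(Y_k)^c)\le n(1+V)e^{-J}=1/N$. A round is irregular only if $Y_k$ is not admissible, so Lemma~\ref{lem:weights} and \eqref{eq:o2b} give the claim.
\end{proof}

\subsection{Matching Lower Bound}
\label{sec:lower}
If a short experiment near $x(0)$ reveals $\theta^\star$, online adaptation can replace demonstrations. In general it cannot, because a route may have to be chosen before the relevant parameters affect the motion.

\begin{theorem}
\label{thm:lower}
Let $p\ge2$, $T\ge6$, $0\le\eta\le\frac12$, and $\Lambda:=\min\{T,\ln(1/\eta)\}$. There are a regressor $(\phi,\Phi)$ and a constant funnel, with $n=4$, all $\bar u_i=1$, $\gamma=1$, $\bar g=2$, and $L=2^{13}$, that have the following property. For every $N$ and every learner, there are a plant satisfying Assumption~\ref{ass} with $G=I$ and an expert with $\alpha=0$ such that
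\[
P_{\rm fail}\ge\frac1{2e}\min\Bigl\{1,\frac{p\Lambda}{27(N+1)}\Bigr\}.
\]
\end{theorem}

The construction uses plants of the form
\begin{equation}
\begin{aligned}
\dot x_1&=v_0+u_1,\\
\dot x_2&=u_2,\\
\dot x_3&=-\psi(s,x_2)^\top\theta^\star+u_3,\\
\dot x_4&=1+|x_4|+2^{12}|x_3|+u_4,
\end{aligned}
\label{eq:hard}
\end{equation}
where $v_0\ge16$, $s:=x_1/v_0$, and $\psi$ vanishes for $s\notin(3,3.5)$. These satisfy \eqref{eq:reg}, with $\psi^\top$ as the only nonzero row of $\Phi$. The state $x_1$ is a clock, $x_2$ selects a route, and $x_4$ amplifies any error in $x_3$.

For $k=0,\dots,d$, \emph{start $k$} is the initial state $(0,20k,0,0)$. The funnel is $\rho=(v_0T+1,\,20(d+1),\,1,\,1)$. Since $|u_i|\le1.5$, every controller has $\dot s\in[0.9,1.1]$. The window $s\in[3,3.5]$ is therefore crossed before $t=4$. During the crossing, $|x_2-20k|\le6$ and $x_2$ changes by less than $1$.

Give each start $k\ge1$ probability $\lambda:=\min\{1/d,1/(N+1)\}$, and give the rest to start $0$. Call $x(0)$ \emph{unseen} if it is a start $k\ge1$ that does not occur in the data. This has probability
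\begin{equation}
d\lambda(1-\lambda)^N\ge e^{-1}\min\{1,d/(N+1)\},
\label{eq:unseen}
\end{equation}
as in the classical lower bounds for classification~\cite{ehkv}. Finally, put
\[
\zeta:=\max\{2\eta,e^{6-T}\}\le1,\quad\text{so that}\quad\ln(1/\zeta)\ge\Lambda-6 .
\]

\begin{lemma}
\label{lem:trap}
Suppose that $\psi^\top\theta^\star\ge1+\eta+\sigma$ on a subinterval of $[0,4]$ of length $\tau\le1$, where $\sigma\tau^2\ge2^{-9}\zeta$. Then the run fails.
\end{lemma}

\begin{proof}
On this interval, $\dot x_3\le-\sigma$. Hence $|x_3(t)|+|x_3(t+\tau/2)|\ge\sigma\tau/2$ for $t$ in its first half, and $\int|x_3|\,dt\ge\sigma\tau^2/4$.

At all times, $\dot x_4\ge|x_4|+2^{12}|x_3|-\eta$. In particular, $x_4\ge-\eta$. At the end of the interval, therefore,
\[
x_4-\eta\ge2^{10}\sigma\tau^2-3\eta\ge\zeta/2 .
\]
Afterwards, $\frac{d}{dt}(x_4-\eta)\ge x_4-\eta$. Thus $x_4(T)\ge\frac\zeta2e^{T-4}\ge e^2/2>2=\rho_4+\gamma$.
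\end{proof}

\emph{Proof of Theorem~\ref{thm:lower}:}
We store $\ell$ bits in each pair of parameters, and let each demonstration reveal at most one bit. Set
\[
\ell:=1+\lfloor\log_{16}(1/\zeta)\rfloor,\qquad d:=\ell\lfloor p/2\rfloor,
\]
together with $v_0:=2^{\ell+3}$ and $c:=1+4^{1-\ell}$. Then $16^{1-\ell}\ge\zeta$ and $\Lambda\le6+\ell\ln16\le9\ell$, so $d\ge p\Lambda/27$.

\emph{Plants.} For $i\le\lfloor p/2\rfloor$ and $h\in\{0,\dots,2^\ell-1\}$, let $e_i(h)\in\R^p$ have entries $\cos(\pi h2^{-\ell})$ and $\sin(\pi h2^{-\ell})$ in the $i$-th pair of coordinates, and zeros elsewhere. Let $b_1(h),\dots,b_\ell(h)\in\{\pm1\}$ encode the binary digits of $h$. Take $\theta^\star=\sum_ie_i(h_i)$, with the $h_i$ independent and uniform. Identify each $k\in\{1,\dots,d\}$ with a pair $(i,j)$, $j\le\ell$. The signs $b_k^\star:=b_j(h_i)$ are independent and uniform.

Divide $[3,3.5]$ into $2^\ell$ equal slots, indexed by $h$. Let $\beta_h$ be the trapezoidal function that is $0$ outside slot $h$ and $1$ on its middle half. Let $\chi$ be the trapezoidal function that is $0$ outside $(-2,7)$ and $1$ on $[-1,6]$. Define
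\[
\psi:=c\sum_{k=(i,j)}\sum_h\beta_h(s)\,\chi\bigl(-b_j(h)(x_2-20k)\bigr)\,e_i(h).
\]
At most one term is nonzero at any point. Both $\chi$ and $x_1\mapsto\beta_h(x_1/v_0)$ are $1$-Lipschitz, and $c\le2$. So $\psi^\top\theta^\star$ is $2$-Lipschitz in each of $x_1$ and $x_2$, and Assumption~\ref{ass} holds with the stated constants.

\emph{Expert.} From start $k=(i,j)$, the expert follows
\[
x(t)=\bigl(v_0t,\ 20k+b_k^\star\min\{t,3\},\ 0,\ 0\bigr).
\]
From start $0$, it follows $(v_0t,0,0,0)$. These paths are admissible. They require $u_1=0$, $|u_2|\le1$, $u_3=\psi^\top\theta^\star$, and $u_4=-1$. From start $0$, we have $u_3=0$. From start $(i,j)$, we have $u_3=0$ in slot $h_i$, because $\chi(-3)=0$. In every other slot,
\[
|u_3|\le c\cos(\pi2^{-\ell})\le(1+4^{1-\ell})(1-4^{1-\ell})\le1,
\]
using $\cos a\le1-4a^2/\pi^2$ on $[0,\pi/2]$. So the expert's inputs lie in $\U$. A state record from start $k\ge1$ depends on $\theta^\star$ only through $b_k^\star$.

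\emph{Learner.} Suppose that $x(0)$ is an unseen start $k=(i,j)$. Let $b\in\{\pm1\}$ be the sign of $x_2-20k$ when $s=3$, with $b=1$ in case of a tie. Until then $\psi=0$, so $b$ is determined by the data, $x(0)$, and the learner's randomness. Hence $b=-b_k^\star$ with conditional probability $\frac12$.

In that case, $-b_k^\star(x_2-20k)\in[-1,6]$ throughout the window. Therefore $\psi^\top\theta^\star=c$ on the middle half of slot $h_i$, which lasts at least $\tau:=2^{-\ell-3}$. Since $\eta\le\zeta/2\le\frac124^{1-\ell}$, we have $c\ge1+\eta+\sigma$ with $\sigma:=2^{1-2\ell}$. Moreover, $\sigma\tau^2=2^{-9}16^{1-\ell}\ge2^{-9}\zeta$. By Lemma~\ref{lem:trap}, the run fails.

By \eqref{eq:unseen}, the failure probability averaged over $\theta^\star$ is at least $\frac1{2e}\min\{1,d/(N+1)\}$. Some $\theta^\star$ attains at least the average. \hfill$\blacksquare$

\subsection{The Cost of a Certificate}
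Now allow the learner to abstain after seeing $x(0)$. Call it \emph{certifying} if, whenever it does not abstain, its controller succeeds on every plant that satisfies Assumption~\ref{ass} and could have produced the data. This is the standard of data informativity~\cite{informativity}. Its counterpart in classification, reliable learning, is known to be harder than prediction~\cite{kivinen}. Let $P_{\rm abs}$ be the probability of abstaining.

\begin{theorem}
\label{thm:cert}
(i) Under Assumption~\ref{ass}, some certifying learner satisfies
\[
P_{\rm abs}\le\alpha+(3+2/\bar\eta)^{p+1}/(N+1).
\]

(ii) For $p,T,\eta$ and the constants of Theorem~\ref{thm:lower}, there are a regressor, a funnel, and a plant such that, for each $N$, some expert with $\alpha=0$ forces every certifying learner to have
\[
P_{\rm abs}\ge e^{-1}\min\bigl\{1,\ e^{p\Lambda/100}/(N+1)\bigr\}.
\]

(iii) Under Assumption~\ref{ass}, if the expert's inputs are also recorded, some certifying learner satisfies $P_{\rm abs}\le\alpha+p/(N+1)$, even for $\eta=0$.
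\end{theorem}

\begin{proof}
(i) Let $\mathcal K:=\bigcap_{j\le N}A_1(x^{(j)})$. Track an admissible path $y$ from $x(0)$ with $\mathcal K\subseteq A(y)$, and abstain if there is none. This learner is certifying by Theorem~\ref{thm:track}. Regard $x(0)$ as the initial state of a further demonstration $x^{(N+1)}$. Call $j\le N+1$ \emph{exposed} if some $\theta_j\in\bigcap_{l\ne j}A_1(x^{(l)})$ lies outside $A(x^{(j)})$. The learner abstains only if $x^{(N+1)}$ is not admissible or $N+1$ is exposed. By exchangeability, it suffices to count the exposed indices.

For exposed $j$, there are a time $t$ and a row $i$ such that the affine function $\theta\mapsto u_\theta[x^{(j)}]_i(t)$ has modulus greater than $(1+\bar\eta)\bar u_i$ at $\theta_j$, and at most $\bar u_i$ at every other $\theta_l$. Dividing by its value at $\theta_j$ gives an affine function $\varphi_j$ with
\[
\varphi_j(\theta_j)=1,\qquad|\varphi_j(\theta_l)|<1/(1+\bar\eta)\quad(l\ne j).
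\]
The vectors $(\varphi_j(\theta_l))_l$ lie in a subspace of dimension at most $p+1$. In the maximum norm, they have length $1$ and mutual distances greater than $\bar\eta/(1+\bar\eta)$. Comparing volumes of balls in that subspace, there are at most $(3+2/\bar\eta)^{p+1}$ of them.

(ii) Put $c:=1+\zeta$. Let $\theta_1,\dots,\theta_d$ be a maximal family of unit vectors in $\R^p$ with $|\theta_k^\top\theta_l|\le1/c$ for $k\ne l$. By maximality, the sets $\{z:|z^\top\theta_k|>1/c\}$ cover the unit sphere. For uniform $z$, the variable $1-(z^\top\theta_k)^2$ has law $\mathrm{Beta}(\frac{p-1}2,\frac12)$. Its density divided by that of $\mathrm{Beta}(\frac{p-1}2,1)$ is increasing, so its distribution function at $t$ is at most $t^{(p-1)/2}$. Hence $d\ge(1-c^{-2})^{-(p-1)/2}$. Since $1-c^{-2}\le\min\{\frac34,2\zeta\}$,
\[
\ln d\ge\tfrac p4\max\{\ln\tfrac43,\ \Lambda-6.7\}\ge p\Lambda/100 .
\]

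Use \eqref{eq:hard} with $v_0=16$, $\theta^\star=0$, and
\[
\psi:=c\,\beta(s)\sum_{k=1}^d\chi(|x_2-20k|)\,\theta_k,
\]
where $\beta$ is the trapezoidal function of the single slot $[3,3.5]$. From start $k$, the expert follows $(v_0t,20k,0,0)$.

Suppose that $x(0)$ is an unseen start $k$. The plant with parameter $\theta_k$ satisfies Assumption~\ref{ass}. It could have produced the data, because $c|\theta_l^\top\theta_k|\le1$ for $l\ne k$. On that plant, every run from start $k$ has $\psi^\top\theta_k=c\ge1+\eta+\zeta/2$ for a time of at least $1/8$, and fails by Lemma~\ref{lem:trap}. So the learner must abstain, and \eqref{eq:unseen} gives the claim.

(iii) With recorded inputs, the parameters that explain the data form the known affine space $\mathcal K=\theta^\star+\bigcap_{j\le N}E_j$, where $E_j:=E(D(x^{(j)}))$. Use the learner from (i) with this set. If $\bigcap_{j\le N}E_j\subseteq E_{N+1}$, then $\mathcal K\subseteq A_1(x^{(N+1)})$ by \eqref{eq:lin}. Among $N+1$ subspaces of $\R^p$, at most $p$ fail to contain the intersection of the others. Exchangeability completes the proof.
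\end{proof}

\section{Illustrative Example}
We evaluate the bound for the coupled tanks of~\cite{source}; no simulation is involved. With liquid levels $h_1,h_2$, the inverse dynamics are
\begin{align*}
u_1&=\theta_1\dot h_1+\theta_3\sqrt{h_1}+\theta_5\sqrt{h_1-h_2},\\
u_2&=\theta_2\dot h_2+\theta_4\sqrt{h_2}-\theta_5\sqrt{h_1-h_2}.
\end{align*}
Take a funnel for which $\mathcal X_c$ lies in the region $h_1>h_2>0$, and extend the square roots as Lipschitz functions outside $\mathcal X_c$. Given any valid $L$ and $\bar g$, Assumption~\ref{ass} holds with $p=5$, and no nominal parameter values are needed.

Every multiple $s\theta^\star$ with $0<s\le1$ lies in every set $A_1(x^{(j)})$. So no number of state records excludes pumps that are stronger than the real ones. Nevertheless, Theorem~\ref{thm:upper} bounds $P_{\rm fail}-\alpha$ by $142/\lfloor N/2\rfloor$ for a reserve of $10\%$, and by $198/\lfloor N/2\rfloor$ for a reserve of $1\%$. These bounds hold for every expert, horizon, and tolerance compatible with the assumption. We have not optimized the constants.

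\section{Conclusion}
For linearly parameterized plants with exact i.i.d.\ state records, we determined the worst-case number of demonstrations needed to meet a funnel under hard input limits. In the regime of Table~\ref{tab}, it is of order $p\min\{T,\log(1/\eta)\}/\epsilon$. Thus any fixed actuator reserve removes the dependence on the horizon, and the plant need not be identified. Certifying the run for all consistent plants can require exponentially more data. Efficient planners for structured plants and guarantees under measurement noise remain open.

\end{document}
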